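# Uniform Size Control and Sharp Consistency in Testing Instrument Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun (2023) proposed a bootstrap test of instrument validity for multivalued treatments. Its size was established along local sequences with a nondegenerate limit, and it is consistent against some, but not all, refutable alternatives. This paper strengthens both conclusions. The test, with its critical value unmodified, controls size uniformly whenever the outcome has a continuous component at the lowest or highest treatment level. Breaking ties at random extends this to arbitrary outcomes. Without tie-breaking, a fixed distribution generated by a valid instrument can be rejected with probability close to one, and we find the sharp rate of decay of the outcome's atoms at which this becomes possible. We then enlarge the test for ordered treatments. The enlarged test keeps uniform size control, is consistent against every refutable alternative, and is locally asymptotically most powerful at regular boundary points of the null.

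## 1 Introduction

In the framework of Imbens and Angrist (1994) and Angrist and Imbens (1995), an instrumental variable (IV) identifies an average causal effect if it is excluded from the outcome, is randomly assigned, and moves the treatment in one direction. These conditions restrict the distribution of the data (Balke and Pearl, 1997). Kitagawa (2015) and Mourifié and Wan (2017) tested the restrictions for a binary treatment. Kitagawa's test is uniformly valid, but its critical value treats every inequality as binding.

Sun (2023) allowed multivalued treatments and gained power by bootstrapping only over an estimate of the set of binding inequalities, the contact set. Theorem 3.2 of that paper leaves three matters open.

1. Size is controlled along sequences converging to a fixed distribution at rate $n^{-1/2}$. As Sun notes, this does not give uniform size control.
2. The limit of the statistic must be nondegenerate. This excludes ordinary valid instruments, such as a binary design in which compliers' outcomes have positive density everywhere and no outcome distribution has a singular part.
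3. The inequalities tested are not sharp when the treatment takes three or more values.

The usual response to the first two problems is to exclude nearly degenerate distributions (Linton et al., 2010) or to keep the critical value above a positive constant (Andrews and Shi, 2013; Donald and Hsu, 2016; Coulibaly et al., 2024). Beare and Clarke (2022) discuss this practice. On the third, sharp implications were obtained by Kwon and Roth (2024) for a binary instrument and by Kaido and Ponomarev (2025) for a multivalued one. The former discretize the outcome for inference, and the latter propose applying existing moment inequality procedures.

The present paper addresses all three problems at levels $\alpha<1/2$, without adjusting the critical value. Theorem 3.1 bounds the null rejection probability in finite samples. Theorem 3.2, the main result, deduces uniform size control for Sun's test and for an enlarged test that is consistent against every refutable alternative. It also lets the trimming parameter vanish almost as fast as $n^{-1/2}$. Theorem 3.3 shows that Sun's nondegeneracy condition can be dropped except for a class of lacunary discrete distributions, and that the test can fail in that class. Theorem 3.4 gives the exact limiting level and the local optimality of the enlarged test.

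Two difficulties arise in the proofs. First, the statistic and the critical value may both tend to zero, so weak convergence cannot compare them. We show that the estimated contact set contains all outcome intervals of probability about $n^{-1/2}$. These keep the critical value at a scale where the bootstrap is still accurate in relative terms. To work at that scale we discard coordinates of small variance and apply Chernozhukov et al. (2017a). Small variances have been treated in related ways by Chernozhukov et al. (2013), Lopes et al. (2020), and Vijaykumar (2026). Second, the statistic is an integral of suprema, to which those results do not apply. We reduce it to a finite maximum by stratified random quadrature, a device of Haber (1966).

We write $Qh=\int h\,dQ$ and $x^+=x\vee0$. The standard normal distribution function is $\Phi$, and $\leadsto$ denotes weak convergence. An asterisk marks a bootstrap quantity, and $\mathbb P^*$ is probability given the sample. Probabilities are outer probabilities where needed.

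## 2 Setup and Testable Implications

We observe an outcome $Y\in\mathbb R$, a treatment $D\in\mathcal D=\{d_1<\dots<d_J\}$, and an instrument $Z\in\{z_1,\dots,z_K\}$, where $J,K\ge2$. In terms of potential variables, $D=D_Z$ and $Y=Y_{DZ}$.

**Assumption 2.1** (IV validity).

(i) For each $d$, $Y_{dz}$ almost surely equals a variable $Y_d$ that does not depend on $z$.

(ii) $Z$ is independent of the vector of all potential outcomes and treatments.

(iii) $D_{z_1}\le\dots\le D_{z_K}$ almost surely.

Let $W=(D,Y)$, with values in $\mathcal W=\mathcal D\times\mathbb R$. For a distribution $P$ of $(W,Z)$, let $\pi_k=P(Z=z_k)$, always assumed positive, and let $P_k$ be the law of $W$ given $Z=z_k$. For $A\subset\mathcal W$ we abbreviate $P(W\in A)$ to $P(A)$. For a Borel set $B\subset\mathbb R$, define
$$A_{j,B}=\{(d,y):d<d_j\}\cup(\{d_j\}\times B).$$
The next lemma is an equivalent form of the characterizations of Kwon and Roth (2024) and Kaido and Ponomarev (2025). A short proof is included in Appendix B.

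**Lemma 2.1.** *$P$ can be generated under Assumption 2.1 if and only if*
$$P_{k+1}(A_{j,B})\le P_k(A_{j,B})\quad\text{for all }k<K,\ j\le J,\text{ and Borel }B.\tag{2.1}$$

Let $\mathcal P^\sharp$ be the set of distributions satisfying (2.1). Sun's null hypothesis $\mathcal P^S$ imposes (2.1) only when $j\in\{1,J\}$ or $B=\mathbb R$.

**Example 2.1.** Let $J=3$ and $K=2$. The treatment probabilities are $(0.4,0.4,0.2)$ under $P_1$ and $(0.3,0.4,0.3)$ under $P_2$. Given $(D,Z)$, the outcome is uniform on $[0,1]$, except that it has density $(1+t)y^t$ given $(d_2,z_2)$. This distribution lies in $\mathcal P^S$ for all $t\ge0$. Since
$$\sup_B\,(P_2-P_1)(A_{2,B})=-0.1+0.4\max_{0\le y\le1}(y-y^{1+t}),$$
it lies in $\mathcal P^\sharp$ only for $t\le1$.

## 3 Test Formulation

Order $\mathcal W$ lexicographically, first by $d$ and then by $y$. A *segment* is an interval in this order, possibly empty. Let $\mathcal A_m$ be the class of unions of at most $m$ segments. We index inequalities by the set
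$$\mathcal U_M=\{(h,k,k'):\ h=\pm m^{-1}1_A,\ A\in\mathcal A_m,\ 1\le m\le M,\ k\ne k'\}.$$
Let $\Lambda=\prod_k\pi_k$. For $f=(h,k,k')$, define
$$\phi(f)=P_{k'}h-P_kh,\qquad \sigma^2(f)=\Lambda\Big\{\frac{\mathrm{Var}_{P_k}(h)}{\pi_k}+\frac{\mathrm{Var}_{P_{k'}}(h)}{\pi_{k'}}\Big\}\le1.$$
Thus $\sigma^2(f)$ is the variance of the centered function
$$\psi_f(w,z)=\sqrt\Lambda\Big\{\frac{1\{z=z_{k'}\}}{\pi_{k'}}\big(h(w)-P_{k'}h\big)-\frac{1\{z=z_k\}}{\pi_k}\big(h(w)-P_kh\big)\Big\}.$$

A *family* is a subset $\mathcal F\subset\mathcal U_M$ that contains an index with $h=0$. Two families are of main interest.

- Sun's family $\mathcal F^S\subset\mathcal U_1$ consists of all $(h,k,k+1)$ with $h$ equal to $1_{\{d_1\}\times I}$, $-1_{\{d_J\}\times I}$, or $1\{d\le d_j\}$, where $I$ is an interval. Sun uses closed intervals, which give the same test in every sample.
- The enlarged family $\mathcal F^\sharp_M\subset\mathcal U_M$ adds to $\mathcal F^S$ all $(m^{-1}1_{A_{j,B}},k,k+1)$ with $1<j<J$, $A_{j,B}\in\mathcal A_m$, and $m\le M$.

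We write $\mathcal U_\infty$ and $\mathcal F^\sharp_\infty$ for the unions over $M$. Borel sets can be approximated in measure by finite unions of intervals. Hence $\phi\le0$ on $\mathcal F^S$ if and only if $P\in\mathcal P^S$, and $\phi\le0$ on $\mathcal F^\sharp_\infty$ if and only if $P\in\mathcal P^\sharp$.

Given an i.i.d. sample of size $n\ge4$, let $\hat\pi_k$, $\hat P_k$, $\hat\phi$, and $\hat\sigma$ be computed from the empirical distribution $\hat P$, and let $T_n=n\prod_k\hat\pi_k$. Let $\nu$ be a probability measure on $[\underline\xi,1]$, where $\underline\xi>0$. Up to an irrelevant scale factor, this covers every measure allowed by Sun. The statistic is
$$TS_n=\int\sup_{f\in\mathcal F}\frac{\sqrt{T_n}\,\hat\phi(f)}{\xi\vee\hat\sigma(f)}\,d\nu(\xi).$$
This statistic and its bootstrap version are set to zero if an instrument group is empty.

### 3.1 Bootstrap-based Inference

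Fix $\alpha\in(0,1/2)$ and $\xi_0\in(0,1]$, and let $\tau_n>0$. The procedure is Sun's, applied to the family $\mathcal F$.

1. Estimate the contact set by $\hat\Psi=\{f\in\mathcal F:\sqrt{T_n}|\hat\phi(f)|\le\tau_n(\xi_0\vee\hat\sigma(f))\}$.
2. Draw $n$ observations from the sample with replacement, and compute
$$TS_n^*=\int\sup_{f\in\hat\Psi}\frac{\sqrt{T_n^*}\,(\hat\phi^*-\hat\phi)(f)}{\xi\vee\hat\sigma^*(f)}\,d\nu(\xi).$$
3. Reject if $TS_n>\hat c_{1-\alpha}$, where $\hat c_{1-\alpha}=\inf\{t:\mathbb P^*(TS_n^*\le t)\ge1-\alpha\}$.

The accuracy of the test is governed by the largest standard deviation among the nearly binding inequalities,
$$s_n(P)=\sup\{\sigma(f):f\in\mathcal F,\ \sqrt n\,\phi(f)\ge-\xi_0\tau_n/2\}.$$
Define also
$$\rho=\sqrt n\,\min\{\underline\xi,s_n(P)\},\qquad \ell=M\log n,\qquad R=\log(e/\underline\xi),\qquad b=\int\xi^{-1}d\nu(\xi).$$

**Theorem 3.1.** *Let $\mathcal F\subset\mathcal U_M$ be a family. Suppose that $\min_k\pi_k\ge\varepsilon>0$ and that $\phi\le0$ on $\mathcal F$. Then*
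$$\mathbb P(TS_n>\hat c_{1-\alpha})\le\alpha+Ce^{-c\tau_n^2}+C\delta,\qquad\delta=\big\{(R\ell)^{12}/\rho\big\}^{1/15},$$
*where $C,c>0$ depend only on $(K,\varepsilon,\xi_0,\alpha)$. If $\nu$ is supported on $L$ points, the bound also holds with $\delta=\{(L\ell)^4/\rho\}^{1/3}$.*

The theorem allows $s_n(P)$ to vanish almost as fast as $n^{-1/2}$. A continuous outcome guarantees much more, whether or not any inequality binds. Let $\kappa(P)$ be the mass that the nonatomic part of the law of $W$ gives to $\{d_1,d_J\}\times\mathbb R$. We will show that $s_n(P)\ge cn^{-1/4}$ when $\kappa(P)\ge\varepsilon$ and $n$ and $\tau_n$ are large. For a binary treatment and a continuously distributed outcome, $\kappa(P)=1$.

From now on, $M$ and $\nu$ may depend on $n$. *Sun's test* uses $\mathcal F^S$, with $M=1$ and null hypothesis $\mathcal P_0=\mathcal P^S$. The *enlarged test* uses $\mathcal F^\sharp_M$, with $M\to\infty$ and $\mathcal P_0=\mathcal P^\sharp$.

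**Assumption 3.1.** $\tau_n\to\infty$, $\tau_n/\sqrt n\to0$, and $(R\ell)^{12}=o(\min\{\sqrt n\,\underline\xi,\,n^{1/4}\})$.

The last condition is automatic for Sun's test with fixed $\nu$. It also holds for $M=\lceil\log n\rceil$ and $\underline\xi=n^{-\gamma}$ with $0\le\gamma<1/2$.

**Theorem 3.2.** *Suppose Assumption 3.1 holds, and let $\varepsilon>0$. Consider either test, and restrict attention to distributions with $\min_k\pi_k\ge\varepsilon$.*

*(i) Size is controlled uniformly:*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_0:\ \kappa(P)\ge\varepsilon}\mathbb P(TS_n>\hat c_{1-\alpha})\le\alpha.$$

*(ii) If the outcomes are replaced by their ranks, with ties broken uniformly at random, then (i) holds with the condition $\kappa(P)\ge\varepsilon$ replaced by $P(D\in\{d_1,d_J\})\ge\varepsilon$.*

*(iii) The rejection probability tends to one along every sequence of distributions such that*
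$$\frac1{\min\{b,\sqrt\ell\}}\int\sup_{f\in\mathcal F}\frac{\sqrt n\,\phi(f)}{\xi\vee\sigma(f)}\,d\nu(\xi)\to\infty.\tag{3.1}$$
*It tends to one at every fixed $P\notin\mathcal P_0$, with or without tie-breaking. In particular, the enlarged test is consistent against every distribution that is incompatible with Assumption 2.1.*

For a binary treatment, the condition on $D$ in (ii) is void, so no restriction other than overlap remains. For Sun's test with a fixed finitely supported $\nu$, the excess size in (i) is $O(e^{-c\tau_n^2}+n^{-1/12}\log^{4/3}n)$. In Example 2.1 with $t>1$, the limiting power of Sun's test is at most $\alpha$, while that of the enlarged test is one.

Part (iii) also shows the benefit of vanishing trimming, familiar from Armstrong (2014) and Chetverikov (2018). Let $\nu$ be the point mass at $n^{-\gamma}$ with $0\le\gamma<1/2$. Sun's test then detects any violation with $\sigma^2(f)=O(\phi(f))$ and $\phi(f)\gg n^{-1/2-\gamma}\sqrt{\log n}$, so the violation can be almost as small as $1/n$.

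### 3.2 Degenerate Case under Null

We now return to the setting of Sun's theorem. A sequence $P_n$ is *local to $P$ with score $v$* if
$$\int\Big\{\sqrt n\big(dP_n^{1/2}-dP^{1/2}\big)-\tfrac12v\,dP^{1/2}\Big\}^2\to0.$$
This includes $P_n=P$. Call $P$ *degenerate* if no $f\in\mathcal F^S$ has $\phi(f)=0<\sigma(f)$. Sun's theorem applies only to nondegenerate $P$.

Call $P$ *lacunary* if the law of $W$ on $\{d_1,d_J\}\times\mathbb R$ is purely atomic, has infinitely many atoms, and their masses $q_1\ge q_2\ge\cdots$ satisfy
$$\limsup_{i\to\infty}\frac{\log q_{i+1}}{\log q_i}\ge2.$$
Continuous, censored, finitely supported, geometric, and Poisson outcomes are not lacunary.

**Theorem 3.3.** *Consider Sun's test with fixed $\nu$ and no tie-breaking, and suppose Assumption 3.1 holds.*

*(i) Let $P_n\in\mathcal P^S$ be local to $P$. Unless $P$ is both degenerate and lacunary, $\limsup_n\mathbb P(TS_n>\hat c_{1-\alpha})\le\alpha$ under $P_n$.*

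*(ii) For every $\beta<1$, there is a fixed degenerate and lacunary $P\in\mathcal P^\sharp$, with $J=K=2$, under which $\limsup_n\mathbb P(TS_n>\hat c_{1-\alpha})>\beta$. If $\log\tau_n=o(\log n)$, it can be chosen with $\log q_{i+1}/\log q_i\to2$.*

*(iii) For every $\beta<1$, there is a sequence $P_n\in\mathcal P^\sharp$, with binary $Y$, $D$, $Z$ and fixed $(\pi_1,\pi_2)$, under which $\liminf_n\mathbb P(TS_n>\hat c_{1-\alpha})>\beta$.*

Part (ii) shows that the exponent $2$ is sharp. Part (iii) shows that the condition on $\kappa(P)$ in Theorem 3.2(i) cannot simply be deleted. For $\alpha=0.05$ and $\pi_2=1/11$, an instrument distribution used in Sun's simulations, one can take $\beta=0.41$ in both parts. The cause is the classical failure of the bootstrap for sums with a Poisson limit (see Mammen, 1992), which becomes decisive once all other inequalities have been dropped from $\hat\Psi$.

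### 3.3 Multivalued Treatment: Power Improvement

Let $p_k$ be the density of $P_k$ with respect to $\bar P=\sum_kP_k$. For $1<j<J$, define
$$\Delta_{jk}=\sup_B\,(P_{k+1}-P_k)(A_{j,B}).$$
The supremum is attained at $B_{jk}=\{y:p_{k+1}(d_j,y)>p_k(d_j,y)\}$. We call $P\in\mathcal P^\sharp$ a *regular boundary point* if:

(a) $p_{k+1}\ne p_k$ holds $\bar P$-almost everywhere for each $k<K$;

(b) $\Delta_{jk}=0$ for exactly one pair $(j,k)$;

(c) for this pair, $B_{jk}$ agrees up to a null set with a finite union of intervals $B_0$, and $0<P_k(A_{j,B_0})<1$.

Example 2.1 with $t=1$ is such a point. Let $f_0=(m^{-1}1_{A_{j,B_0}},k,k+1)$ be the binding index, with $B_0$ chosen to make $m$ as small as possible. For a score $v$, let $\mu(v)=P(\psi_{f_0}v)/\sigma(f_0)$.

**Theorem 3.4.** *Consider the enlarged test with fixed $\nu$ and no tie-breaking, and suppose Assumption 3.1 holds.*

*(i) If $P\in\mathcal P^\sharp$ and some $f\in\mathcal F^\sharp_\infty$ has $\phi(f)=0<\sigma(f)$, the rejection probability under $P$ tends to $\alpha$.*

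*(ii) Let $P$ be a regular boundary point, and let $P_n$ be local to $P$ with score $v$. The rejection probability under $P_n$ tends to*
$$\Phi\big(\mu(v)-\Phi^{-1}(1-\alpha)\big).\tag{3.2}$$
*If $\mu(v)>0$, then (3.2) bounds the limit superior of the power of every test that has asymptotic level $\alpha$ along all sequences in $\mathcal P^\sharp$ local to $P$.*

The test therefore performs as well as a one-sided $t$ test given the binding inequality in advance, although it estimates no densities. We do not claim that it beats Sun's test at every alternative. When many inequalities bind, the larger family can raise the critical value.

### 3.4 Unordered Treatment and Conditioning Covariates

Sun's test for an unordered treatment uses the indices $(1_{\{d\}\times I},k,k')$ for prespecified triples $(d,k,k')$. Under any ordering of $\mathcal D$ these form a family in $\mathcal U_1$, so Theorem 3.1 applies. It also covers Sun's tests with a finitely supported covariate $X$, by treating $(Z,X)$ as the instrument. Our sharpness claims concern ordered treatments only.

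## 4 Conclusion

The contact set bootstrap for instrument validity controls size uniformly without any adjustment of its critical value, provided that the outcome has a continuous component at an extreme treatment level or that ties are broken at random. Rare atoms can otherwise cause severe overrejection. Adding weighted unions of intervals gives a sharp test that is locally optimal at regular boundary points. These results are theoretical. The constants in Theorem 3.1 deteriorate as $\xi_0\to0$, and the bound does not certify a particular choice of tuning parameters at moderate sample sizes.

# Appendix

## A Bootstrap Approximation for Integrated Maxima

For a vector $\chi=(\chi_1,\dots,\chi_q)$ of bounded functions with $P\chi=0$, let $S=\sqrt n\,\hat P\chi$ and $S^*=\sqrt n(\hat P^*-\hat P)\chi$. Let $G$ be centered Gaussian with the covariance of $\chi$. We use three known facts. In the first two, each $\chi_j$ has unit variance and inequalities between vectors are coordinatewise.

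**(F1)** If $|\chi_j|\le a$ for all $j$, then
$$\sup_{x\in\mathbb R^q}|\mathbb P(S\le x)-\mathbb P(G\le x)|\le C\{a^2\log^7(qn)/n\}^{1/6}$$
for a universal $C$. With probability at least $1-1/n$, the same bound holds with $\mathbb P^*(S^*\le x)$ in place of $\mathbb P(S\le x)$ (Chernozhukov et al., 2017a, Propositions 2.1 and 4.3).

**(F2)** For $x\in\mathbb R^q$ and a scalar $u>0$, Nazarov's inequality gives $\mathbb P(G\le x+u)-\mathbb P(G\le x)\le u(\sqrt{2\log q}+2)$ (Chernozhukov et al., 2017b).

**(F3)** For i.i.d. $V_i\in[0,1]$, $\mathbb P(\sum_{i\le n}V_i\ge2nEV_1+x)\le e^{-x}$. This follows from $Ee^{V_1}\le e^{2EV_1}$.

**Lemma A.1.** *Let $|\chi_j|\le a$ for some $a>0$, with no condition on the variances. Let $\lambda\ge\log(qn)$, $0<r\le\sqrt n$, $t\ge ar/\sqrt n$, and $\zeta=(\lambda^4/r)^{1/3}$. For a universal $C$:*

*(i) $|\mathbb P(\max_jS_j>t)-\mathbb P(\max_jG_j>t)|\le C\zeta$.*

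*(ii) With probability at least $1-2/n$, $|\mathbb P^*(\max_jS_j^*>t)-\mathbb P(\max_jG_j>t)|\le C\zeta$.*

*(iii) For $\theta>0$, $\mathbb P(t<\max_jG_j\le(1+\theta)t)\le C\theta\lambda+1/n$.*

**Proof.** Let $\sigma_j^2=P\chi_j^2$, and call $j$ small if $\sigma_j\le t/(10\sqrt\lambda)$. For small $j$ we have $\mathbb P(G_j>t)\le e^{-2\lambda}$. Note that $qe^{-2\lambda}\le1/n$. Applying (F2) to the other coordinates, standardized, with $u=10\theta\sqrt\lambda$ proves (iii).

For (i) and (ii) we may assume $r\ge20\lambda^4$, so that $a/\sqrt n\le t/(20\lambda)$. For small $j$, Bernstein's inequality gives
$$\mathbb P(S_j>t)\le\exp\Big\{-\frac{t^2}{2\sigma_j^2+2at/(3\sqrt n)}\Big\}\le e^{-2\lambda}.$$
By (F3), with probability at least $1-1/n$, all small $j$ satisfy
$$\hat P\chi_j^2\le2\sigma_j^2+2a^2\lambda/n\le t^2/(40\lambda).$$
On that event, Bernstein's inequality for summands bounded by $2a$ gives $\mathbb P^*(S_j^*>t)\le e^{-2\lambda}$.

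Deleting the small coordinates therefore changes each probability by at most $1/n\le\zeta$. After standardization, the remaining coordinates are bounded by $10\sqrt{n\lambda}/r$. For them (F1) gives an error of at most $C(\lambda^8/r^2)^{1/6}=C\zeta$. ∎

Replacing $\nu$ by a measure with $L$ support points multiplies $\lambda$ by about $L$. By Lemma A.1(iii), the relative quadrature error must then be $o(1/L)$. Randomization achieves this.

**Lemma A.2.** *For every integer $L\ge1$ there is a random probability measure $\nu'$ on $[\underline\xi,1]$, with at most $2LR$ support points and $\int\xi^{-1}d\nu'\le eb$, such that*
$$E\Big(\int g\,d\nu'-\int g\,d\nu\Big)^2\le e^2L^{-3}\Big(\int g\,d\nu\Big)^2$$
*whenever $g\ge0$ is nonincreasing and $\xi g(\xi)$ is nondecreasing.*

**Proof.** At most $R$ blocks $(e^{-i-1},e^{-i}]$ cover $[\underline\xi,1]$. Suppose first that $\nu$ is concentrated on one block, and let $Q$ be its quantile function. Partition $(0,1)$ into at most $2L$ intervals $I$, each of length at most $1/L$, on which $\log Q$ varies by at most $1/L$. Independently for each $I$, draw $u_I$ uniformly from $I$ and put mass $|I|$ at $Q(u_I)$.

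The resulting integral has mean $\bar g=\int g\,d\nu$. On the block, $g\le e\bar g$, so $g\circ Q$ varies by at most $e\bar g/L$ on each $I$. The variance is thus at most $\sum_I|I|^2e^2\bar g^2L^{-2}\le e^2\bar g^2L^{-3}$.

In general, apply this construction independently to the conditional distribution of $\nu$ on each block. The variances add, and the sum of the squared block integrals is at most the square of their sum. Each block keeps its mass, which gives the bound on $\int\xi^{-1}d\nu'$. ∎

**Theorem A.1.** *Let $S$ and $S^*$ be formed from $p$ centered functions bounded by $C_0\ge1$. Let $\ell\ge1$ and $0<\rho\le\sqrt n$ be numbers with $\log(pn)\le C_0\ell$. For constants $s_j\ge0$, define*
$$N(x)=\int\max_{j\le p}\frac{x_j^+}{\xi\vee s_j}\,d\nu(\xi).$$
*Set $\delta=\{(R\ell)^{12}/\rho\}^{1/15}$ and $\theta=\delta^4/(R\ell)^3$. If $\nu$ is supported on $L$ points, one may instead set $\delta=\{(L\ell)^4/\rho\}^{1/3}$ and $\theta=\delta/(L\ell)$. Suppose $\delta\le1/2$. Then for each $t\ge b\rho/(C_0\sqrt n)$, with probability at least $1-2\delta$,*
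$$\mathbb P^*\{N(S^*)>(1+\theta)t\}\ge\mathbb P\{N(S)>(1-\theta)t\}-C\delta,$$
*where $C$ depends only on $C_0$.*

**Proof.** In the first case, draw $\nu'$ from Lemma A.2 with $L=\lceil(R\ell)^2\delta^{-3}\rceil$, independently of everything else. In the second, take $\nu'=\nu$. Let $\mathbb P'$ and $E'$ refer to this draw, and define $N'$ with $\nu'$ in place of $\nu$. In the first case $L^{-3}\theta^{-2}\le\delta$. Hence in both cases Chebyshev's inequality gives, for every $x$,
$$\mathbb P'\{|N'(x)-N(x)|>\theta N(x)\}\le C\delta.$$
Put $t_\pm=(1\pm\theta)^2t$. By Fubini's theorem,
$$\mathbb P\{N(S)>(1-\theta)t\}\le E'\,\mathbb P\{N'(S)>t_-\}+C\delta,\tag{A.1}$$
$$\mathbb P^*\{N(S^*)>(1+\theta)t\}\ge E'\,\mathbb P^*\{N'(S^*)>t_+\}-C\delta.\tag{A.2}$$

Fix $\nu'$, with $L'$ support points. Choosing at each support point either one coordinate or zero represents $N'$ as the maximum of $(p+1)^{L'}$ linear forms. Each form, applied to the original functions, is centered and bounded by $eC_0b$. Lemma A.1 therefore applies at the levels $t_\pm\ge t/4$, with $\lambda=2C_0L'\ell$ and $r=\rho/(4eC_0^2)$.

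In the first case $\lambda\le C(R\ell/\delta)^3$, and in the second $\lambda\le CL\ell$. In both, $\zeta+\theta\lambda+1/n\le C\delta$. Since $t_+/t_-\le1+C\theta$, parts (i) and (iii) of the lemma give
$$\mathbb P\{N'(S)>t_-\}\le\mathbb P\{N'(G)>t_+\}+C\delta.\tag{A.3}$$
By part (ii), outside a set of samples of probability at most $2/n$,
$$\mathbb P^*\{N'(S^*)>t_+\}\ge\mathbb P\{N'(G)>t_+\}-C\delta.\tag{A.4}$$
By Markov's inequality, the $\mathbb P'$-probability that (A.4) fails is at most $\delta$, except on a set of samples of probability at most $2/(n\delta)\le2\delta$. Average (A.3) and (A.4) over $\nu'$, and combine them with (A.1) and (A.2). ∎

## B Proofs of Main Results

**Proof of Lemma 2.1.** Write $(d,y)\preceq(d',y')$ if $d<d'$ or the two points coincide. This is a closed partial order on $\mathcal W$, and its Borel lower sets are exactly the sets $A_{j,B}$. Under Assumption 2.1, $W_k=(D_{z_k},Y_{D_{z_k}})$ has law $P_k$ and $W_k\preceq W_{k+1}$. This gives (2.1).

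Conversely, by Strassen's theorem (Kamae et al., 1977, Theorem 1), (2.1) yields a Markov kernel that carries $P_k$ to $P_{k+1}$ and moves upward in $\preceq$. Composing these kernels gives $W_1\preceq\dots\preceq W_K$ with laws $P_1,\dots,P_K$. Let $D_{z_k}$ be the first coordinate of $W_k$. Let $Y_d$ be the common second coordinate of those $W_k$ whose first coordinate is $d$, or zero if there are none. Draw $Z$ independently. ∎

Below, $\min_k\pi_k\ge\varepsilon$, and $C,c$ depend only on $(K,\varepsilon,\xi_0,\alpha)$. We use two elementary observations.

First, $(d_j,y)\mapsto j+\Phi(y)$ embeds the lexicographic order in $\mathbb R$. Cutting at quantiles therefore partitions $\mathcal W$, for any integer $r\ge1$, into fewer than $r$ points and at most $r$ segments of probability at most $1/r$. We call all the pieces *cells*, and these segments *thin cells*.

Second, every $h$ appearing in $\mathcal U_\infty$ is, up to sign, an average of indicators of segments. Let $\Gamma_n=\sup_{\mathcal U_\infty}\sqrt n|\hat\phi-\phi|$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied given the group sizes, yields
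$$\mathbb P(\Gamma_n>x)\le Ce^{-cx^2}+C/n.\tag{B.1}$$
When $\min_k\hat\pi_k\ge\varepsilon/2$, the same bound holds under $\mathbb P^*$ for $\hat\phi^*-\hat\phi$.

Write $S(f)=\sqrt n\,\hat P\psi_f$ and $S^*(f)=\sqrt n(\hat P^*-\hat P)\psi_f$.

**Lemma B.1.** *Suppose $\ell\le cn$ for a small enough $c$. There is a nonrandom map $f\mapsto f^\circ$ from $\mathcal U_M$ onto a subset of size $p$, with $\log(pn)\le C\ell$ and $|\sigma(f)-\sigma(f^\circ)|\le C\sqrt{\ell/n}$, that has the following property. With probability at least $1-C/n$, all $f\in\mathcal U_M$ satisfy*
$$|\sqrt{T_n}(\hat\phi-\phi)(f)-S(f^\circ)|\le C\ell/\sqrt n,\qquad|\hat\sigma(f)-\sigma(f^\circ)|\le C\sqrt{\ell/n},\tag{B.2}$$
$$\sqrt n\,|(\hat\phi-\phi)(f)|\le C\{\sigma(f)\sqrt\ell+\ell/\sqrt n\}.\tag{B.3}$$
*On the same event, with $\mathbb P^*$-probability at least $1-C/n$, these bounds hold with $(T_n^*,\hat\phi^*-\hat\phi,S^*,\hat\sigma^*)$ in place of $(T_n,\hat\phi-\phi,S,\hat\sigma)$.*

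**Proof.** Take the partition with $r=n^3$. For $h=\pm m^{-1}1_A$, let $A^\circ$ be the union of the cells that meet $A$, and define $h^\circ$ and $f^\circ$ by replacing $A$ with $A^\circ$. The set $A^\circ$ consists of at most $m$ runs of consecutive cells, which gives the bound on $p$. Also, $A^\circ\setminus A$ is covered by at most $2m$ thin cells.

**First**, consider the finitely many indices $f^\circ$. Let $v=P_k(A^\circ)\{1-P_k(A^\circ)\}$. By Bernstein's inequality and a union bound, with probability at least $1-C/n$, all $k$ and $A^\circ$ satisfy
$$|\hat\pi_k-\pi_k|\le C\sqrt{\ell/n},\qquad|(\hat P_k-P_k)(A^\circ)|\le C\big(\sqrt{v\ell/n}+\ell/n\big).\tag{B.4}$$
The same holds conditionally for $(\hat P^*,\hat P)$ in place of $(\hat P,P)$. All group shares are then at least $\varepsilon/2$.

The sample analogue $\hat v$ satisfies $|\hat v-v|\le|(\hat P_k-P_k)(A^\circ)|$. Treating $v\ge\ell/n$ and $v<\ell/n$ separately gives $|\sqrt{\hat v}-\sqrt v|\le C\sqrt{\ell/n}$, and likewise for the bootstrap. This proves (B.3) and the second part of (B.2) at $f^\circ$, in both versions.

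For any distribution $Q$ with group shares $\pi_k^Q$ and conditional laws $Q_k$,
$$Q\psi_f=\sqrt\Lambda\Big\{\frac{\pi^Q_{k'}}{\pi_{k'}}(Q_{k'}-P_{k'})h-\frac{\pi^Q_k}{\pi_k}(Q_k-P_k)h\Big\}.$$
Apply this at $f^\circ$ with $Q=\hat P$ and with $Q=\hat P^*$. By (B.4), replacing the ratios of shares by one, or $\Lambda$ by $T_n/n$ or $T_n^*/n$, changes the right side by at most $C\ell/n$. This proves the first part of (B.2) at $f^\circ$. Subtraction gives its bootstrap version.

**Second**, pass from $f^\circ$ to $f$. With probability at least $1-1/n$, no thin cell contains two observations. By (F3), with $\mathbb P^*$-probability at least $1-1/n$, no observation is drawn more than $2+2\log n$ times. Consequently
$$Q(h-h^\circ)^2\le Q|h-h^\circ|\le C\log n/n\qquad\text{for }Q\in\{P_k,\hat P_k,\hat P_k^*\}.$$
Replacing $f^\circ$ by $f$ thus changes $\phi$, $\hat\phi$, and $\hat\phi^*$ by at most $C\ell/n$. Since standard deviation is a seminorm, it changes $\sigma$, $\hat\sigma$, and $\hat\sigma^*$ by at most $C\sqrt{\ell/n}$. ∎

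**Proof of Theorem 3.1.** We may assume that $\delta$ is below a sufficiently small constant. Since $\rho\le\sqrt n$, Lemma B.1 then applies. Let $\theta$ be as in Theorem A.1. Under either definition, $\ell/\rho\le\delta^2\theta$.

**First**, we replace $\hat\Psi$ by a nonrandom set. Let
$$\Psi_n=\{f\in\mathcal F:\sqrt n\,\phi(f)\ge-\xi_0\tau_n/2\}.$$
Let $E$ be the event that $\Gamma_n\le\xi_0\tau_n/2$ and the event of Lemma B.1 occurs. By (B.1), $\mathbb P(E^c)\le Ce^{-c\tau_n^2}+C/n$. On $E$ we have $\hat\phi<0$ on $\mathcal F\setminus\Psi_n$. We also have $\Psi_n\subset\hat\Psi$, because $\sqrt{T_n}|\hat\phi|\le\xi_0\tau_n$ on $\Psi_n$. Define
$$V=\int\max_{f\in\Psi_n}\frac{S(f^\circ)^+}{\xi\vee\sigma(f^\circ)}\,d\nu(\xi),$$
and define $V^*$ in the same way from $S^*$.

**Second**, we bound the upper quantiles of $V$ from below. Choose $f\in\Psi_n$ with $\sigma(f)\ge s_n(P)/2$. Since $\sqrt\ell/\rho$ is small, $\sigma(f^\circ)\ge\rho/(4\sqrt n)$. Since also $\rho\le\sqrt n\,\underline\xi$,
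$$V\ge\frac{S(f^\circ)^+}{\sigma(f^\circ)}\int\min\Big\{1,\frac{\sigma(f^\circ)}{\xi}\Big\}d\nu(\xi)\ge\frac{S(f^\circ)^+}{\sigma(f^\circ)}\cdot\frac{b\rho}{4\sqrt n}.$$
Let $x_0>0$ solve $1-\Phi(x_0)=\alpha/2+1/4$, and put $t_0=x_0b\rho/(4\sqrt n)$. As $|\psi_{f^\circ}|\le C$, the Berry–Esseen theorem gives
$$\mathbb P(V>t_0)\ge\alpha/2+1/4-C/\rho.\tag{B.5}$$

**Third**, we compare the statistics with $V$ and $V^*$. By (B.2), the ratio of $\xi\vee\hat\sigma(f)$ to $\xi\vee\sigma(f^\circ)$ is within $C\sqrt\ell/\rho$ of one, and similarly for $\hat\sigma^*$. The errors in the numerators contribute at most $Cb\ell/\sqrt n\le C(\ell/\rho)t_0$. Under the null, $\hat\phi\le\hat\phi-\phi$. All suprema are nonnegative, because $\Psi_n$ contains an index with $h=0$. Hence, on $E$,
$$TS_n\le(1+\gamma)V+\gamma t_0,\qquad TS_n^*\ge(1-\gamma)V^*-\gamma t_0,$$
where $\gamma=C\ell/\rho\le\theta/8$ and the second inequality has $\mathbb P^*$-probability at least $1-C/n$. It follows that on $E$, for $t\ge t_0$,
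$$TS_n>t\ \Longrightarrow\ V>(1-\theta/2)t,\tag{B.6}$$
$$\mathbb P^*(TS_n^*>t)\ge\mathbb P^*\{V^*>(1+\theta)t\}-C/n.\tag{B.7}$$

**Last**, for a constant $C_1$ to be chosen, let $t_1$ be the smallest $t$ such that
$$\mathbb P\{V>(1-\theta/2)t\}\le\alpha+C_1\delta.$$
Since $\alpha<1/2$, (B.5) gives $t_1\ge t_0>0$ for small $\delta$. By minimality, $\mathbb P\{V>(1-\theta)t_1\}>\alpha+C_1\delta$. Apply Theorem A.1 at $t_1$, followed by (B.7). On $E$, outside an event of probability at most $2\delta$,
$$\mathbb P^*(TS_n^*>t_1)>\alpha+C_1\delta-C_2\delta,$$
where $C_2$ does not depend on $C_1$. Take $C_1=C_2$. Then $\hat c_{1-\alpha}\ge t_1$, so by (B.6) a rejection implies $V>(1-\theta/2)t_1$. The rejection probability is therefore at most $\alpha+C_1\delta+2\delta+\mathbb P(E^c)$. ∎

**Lemma B.2.** *Suppose $\mathcal F\supset\mathcal F^S$ and $\min\{\sqrt n,\xi_0\tau_n\}\ge4/\varepsilon$. Let $A=\{d\}\times I$, where $d\in\{d_1,d_J\}$ and $I$ is an interval. If $P(A)\le2n^{-1/2}$, then $s_n^2(P)\ge cP(A)$. Moreover, some set of this form has $\kappa(P)/(4\sqrt n)\le P(A)\le n^{-1/2}$.*

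**Proof.** Every $k$ has $P_k(A)\le2/(\varepsilon\sqrt n)\le1/2$, and some $k$ has $P_k(A)\ge P(A)$. Take the index $f\in\mathcal F^S$ formed from $A$ and an adjacent pair containing this $k$. Then $\sqrt n|\phi(f)|\le2/\varepsilon\le\xi_0\tau_n/2$ and $\sigma^2(f)\ge\Lambda P(A)/2$.

For the last claim, take the partition with $r=\lceil\sqrt n\rceil$. Intersecting its thin cells with $\{d_1\}\times\mathbb R$ and $\{d_J\}\times\mathbb R$ gives at most $4\sqrt n$ sets, whose total probability is at least $\kappa(P)$. ∎

**Proof of Theorem 3.2.** (i). By Lemma B.2, for large $n$ we have $\rho\ge c\min\{\sqrt n\,\underline\xi,n^{1/4}\}$ uniformly over the class. Apply Theorem 3.1 and Assumption 3.1.

(ii). Let $F$ be the distribution function of $Y$, and set $F(y,u)=F(y-)+u\{F(y)-F(y-)\}$. For an independent uniform variable $U$, the distributional transform $\tilde Y=F(Y,U)$ is uniform, and $Y=F^{-1}(\tilde Y)$ almost surely (Rüschendorf, 2009). The ranks of the $\tilde Y_i$ are the ranks of the $Y_i$ with ties broken by the $U_i$. Both tests depend on the outcomes only through their order, so we may analyze the law $\tilde P$ of $(D,\tilde Y,Z)$.

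This law has $\kappa(\tilde P)=P(D\in\{d_1,d_J\})$. With $B_u=\{y:F(y,u)\in B\}$,
$$\tilde P_k(A_{j,B})=\int_0^1P_k(A_{j,B_u})\,du.$$
Thus $P\in\mathcal P_0$ implies $\tilde P\in\mathcal P_0$, and (i) applies.

(iii). Assumption 3.1 gives $\sqrt{\ell/n}=o(\underline\xi)$. By Lemma B.1, with probability tending to one, $\xi\vee\hat\sigma$ and $\xi\vee\hat\sigma^*$ are uniformly within a factor of two of $\xi\vee\sigma$. By (B.1) and (B.3),
$$\int\sup_{f\in\mathcal F}\frac{\sqrt n\,|(\hat\phi-\phi)(f)|}{\xi\vee\sigma(f)}\,d\nu(\xi)=O_p(\min\{b,\sqrt\ell\}).$$
The bootstrap versions of these bounds give $\hat c_{1-\alpha}=O_p(\min\{b,\sqrt\ell\})$. The statistic is at least $c$ times the integral in (3.1), less a term of this order. This proves the first claim.

For fixed $P\notin\mathcal P_0$, some $f$ with $\phi(f)>0$ belongs to the family for all large $n$. The integral in (3.1) is then at least $\sqrt n\,\phi(f)$, so (3.1) holds. The same argument applies after tie-breaking: $Y$ is a function of $\tilde Y$, so $\tilde P\notin\mathcal P_0$. ∎

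**Proof of Theorem 3.3.** (i). The Hellinger distance between $P_n$ and $P$ is $O(n^{-1/2})$, and the product measures are contiguous. In particular $P\in\mathcal P^S$.

If $P$ is nondegenerate, take $f$ with $\phi(f)=0<\sigma(f)$ under $P$. Under $P_n$ it has $\sqrt n\,\phi(f)=O(1)$, so $s_n(P_n)$ is bounded away from zero for large $n$. Theorem 3.1 gives the claim. It remains to treat degenerate $P$ that are not lacunary.

Suppose $\kappa(P)>0$, or that there are infinitely many atoms on $\{d_1,d_J\}\times\mathbb R$. Then, for some $a\in(1,2)$ and all large $n$, there are sets $A_n$ of the form in Lemma B.2 with
$$n^{-a/2}\le P(A_n)\le n^{-1/2}.$$
If $\kappa(P)>0$, the lemma supplies them. Otherwise choose $a$ so that $q_{i+1}\ge q_i^a$ for large $i$, and take the first atom of mass at most $n^{-1/2}$. Since $|P_n(A_n)^{1/2}-P(A_n)^{1/2}|=O(n^{-1/2})$, we have $P_n(A_n)/P(A_n)\to1$. Lemma B.2 now gives $\rho\ge cn^{1/2-a/4}$ under $P_n$ for large $n$, and Theorem 3.1 applies.

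In the remaining case, $W$ has finite support on $\{d_1,d_J\}\times\mathbb R$. Then $\mathcal F^S$ has only finitely many distinct restrictions to the support of $P$. Each has either $\phi<0$ or $\phi=\sigma=0$. Thus $TS_n=0\le\hat c_{1-\alpha}$ with probability tending to one under $P$, and by contiguity also under $P_n$.

(ii). Let $\mathcal D=\{0,1\}$, and fix $(\pi_1,\pi_2)$ and $\lambda>0$. Choose $n_1$ large. For $i\ge2$, let $n_i$ be the smallest integer $n\ge n_{i-1}^2$ with $\sqrt n/\tau_n\ge i^2n_{i-1}$. Put $a_i=\lambda/n_i$. Let $Y_0=0$, and draw the following types independently of $Z$:

- with probability $a_i$, an always-taker with $Y_1=i$, for each $i\ge1$;
- with probability $a_i/i$, a complier with $Y_1=i$, for each $i\ge1$;
- with the remaining probability, which exceeds $1/2$, a complier with $Y_1=0$.

Assumption 2.1 holds. Every support point of $W$ carries compliers, so $P$ is degenerate. The atom $(1,i)$ has mass $a_i(1+\pi_2/i)$, so $P$ is lacunary. If $\tau_n=n^{o(1)}$, the minimality of $n_i$ gives $\log n_i/\log n_{i-1}\to2$, and hence $\log q_{i+1}/\log q_i\to2$.

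Take $n=n_i$ and let $i\to\infty$. With probability tending to one, no outcome exceeds $i$ and $\Gamma_n\le\tau_n$. A nonconstant $h$ in Sun's family that is nonzero at any of $(0,0),(1,0),\dots,(1,i-1)$ has
$$\phi\le-a_{i-1}/i\le-\lambda i\tau_n/\sqrt n.$$
With probability tending to one, all these indices have $\sqrt{T_n}\,\hat\phi<-\tau_n$. They then contribute to neither statistic. Every other $h$ is either constant on the sample or agrees on the sample with $-1_{\{(1,i)\}}$.

Let $N_k$ count the observations with $W=(1,i)$ and $Z=z_k$. The pair $(N_1,N_2)$ converges to independent Poisson variables with means $\lambda\pi_1$ and $\lambda\pi_2$. Fix $r\ge1$ and consider the event $\{N_1=r,\ N_2=0\}$. The remaining index has $\hat\sigma=O_p(n^{-1/2})$, so with $b_0=b\sqrt{\pi_2/\pi_1}$,
$$\sqrt n\,TS_n=b_0r+o_p(1),\qquad\sqrt n\,TS_n^*\le b_0(N_1^*-r)^++o_p(1).$$
Given the sample, $N_1^*$ is binomial with parameters $(n,r/n)$, and so converges to $\mathrm{Poi}(r)$. Suppose that
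$$\mathbb P\{\mathrm{Poi}(r)\ge2r\}<\alpha.\tag{B.8}$$
Then on this event, apart from a set of vanishing probability, $\sqrt n\,\hat c_{1-\alpha}\le b_0(r-1/2)$ and the test rejects.

The left side of (B.8) is at most $(e/4)^r$, so (B.8) holds for all $r$ at least some $r_\alpha$. Along $n_i$, the limit inferior of the rejection probability is therefore at least
$$e^{-\lambda\pi_2}\,\mathbb P\{\mathrm{Poi}(\lambda\pi_1)\ge r_\alpha\}.\tag{B.9}$$
This tends to one as $\pi_2\to0$ with $\lambda=\pi_2^{-1/2}$.

For $\alpha=0.05$ we may take $r_\alpha=5$. Indeed, the left side of (B.8) is below $0.032$ for $r=5,6,7$, and $(e/4)^8<0.046$. With $\pi_2=1/11$ and $\lambda=7.7$, (B.9) equals $e^{-0.7}\,\mathbb P\{\mathrm{Poi}(7)\ge5\}>0.41$.

(iii). Let a fraction $\lambda/n$ of the population be always-takers with $Y_1=1$, and let the rest be compliers with $Y_0=Y_1=0$. Every nonconstant $h$ that is nonzero at $(0,0)$ or $(1,0)$ has $\phi=-(1-\lambda/n)$. The argument for (ii) gives (B.9) along the full sequence. ∎

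**Proof of Theorem 3.4.** (i). Segments form a Vapnik–Chervonenkis class. By the central limit theorem, the bootstrap central limit theorem, and the delta method (van der Vaart and Wellner, 1996, Chapters 2.5, 3.6, and 3.9), $\sqrt{T_n}(\hat\phi-\phi)\leadsto\mathbb G$ in $\ell^\infty(\mathcal U_1)$. The bootstrap process has the same conditional limit in probability. Here $\mathbb G$ is a tight centered Gaussian process with covariance $P\psi_f\psi_{f'}$.

Each $h$ is a signed average of indicators of segments, so the processes on $\mathcal U_\infty$ are continuous linear images of those on $\mathcal U_1$. Both convergences therefore hold on $\mathcal U_\infty$. The paths of $\mathbb G$ are continuous in $\|\psi_f-\psi_{f'}\|_{L^2(P)}$, and $\hat\sigma$ and $\hat\sigma^*$ are uniformly consistent.

For a nonrandom set $\Psi$ of indices, define
$$\mathbb T(\Psi)=\int\sup_{f\in\Psi}\frac{\mathbb G(f)^+}{\xi\vee\sigma(f)}\,d\nu(\xi).$$
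Define $\mathbb T_n(\Psi)$ with $(\sqrt{T_n}(\hat\phi-\phi),\hat\sigma)$ in place of $(\mathbb G,\sigma)$, and let $\mathbb T_n^*(\Psi)$ be its bootstrap version. Both converge in law to $\mathbb T(\Psi)$, the latter conditionally in probability.

Let $\Psi^u=\{f\in\mathcal F^\sharp_\infty:\phi(f)\ge-u\}$. Fix $u>0$ and an integer $m$. With probability tending to one, $\Psi^0\cap\mathcal F_m^\sharp\subset\hat\Psi\subset\Psi^u$ and $\hat\phi<0$ on $\mathcal F^\sharp_\infty\setminus\Psi^u$. Then
$$\mathbb T_n(\Psi^0\cap\mathcal F^\sharp_m)\le TS_n\le\mathbb T_n(\Psi^u),\qquad\mathbb T_n^*(\Psi^0\cap\mathcal F^\sharp_m)\le TS_n^*\le\mathbb T_n^*(\Psi^u).$$

As $m\to\infty$, $\mathbb T(\Psi^0\cap\mathcal F_m^\sharp)$ increases to $\mathbb T(\Psi^0)$. For the upper bound, note that every sequence in $\mathcal F^\sharp_\infty$ has a subsequence converging pointwise to a member of $\mathcal F^\sharp_\infty$. Along a subsequence, either the weights tend to zero, or the number of segments is fixed and their indicators converge by Helly's selection theorem. Apply this to near-maximizers over $\Psi^u$ for each $\xi$. Path continuity and dominated convergence give $\mathbb T(\Psi^u)\downarrow\mathbb T(\Psi^0)$ as $u\downarrow0$. Hence $TS_n$, and conditionally $TS_n^*$, converge in law to $\mathbb T(\Psi^0)$.

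Let $H$ be the distribution function of this limit. A tight centered Gaussian law charges every ball around zero, so $H>0$ on $(0,\infty)$. Gaussian laws are log-concave (Borell, 1974), and $\mathbb T(\Psi^0)$ is convex in $\mathbb G$. Thus $\log H$ is concave, and hence continuous, on $(0,\infty)$. The index with $\phi=0<\sigma$ gives $H(0)\le1/2$ and $H<1$ everywhere. Concavity then forces $H$ to be strictly increasing on $(0,\infty)$. Therefore $\hat c_{1-\alpha}$ converges in probability to the positive $1-\alpha$ quantile of $H$, which proves (i).

(ii). By (a) and (b), every index in $\Psi^0$ either has $\sigma=0$ or is almost everywhere a positive multiple of $f_0$. By the choice of $f_0$, the multiple is at most one. Hence
$$\mathbb T(\Psi^0)=b_1\mathbb G(f_0)^+,\qquad b_1=\int\{\xi\vee\sigma(f_0)\}^{-1}d\nu(\xi).$$
By (c), $\sigma(f_0)>0$.

For large $n$, $TS_n\ge\mathbb T_n(\{f_0\})$, and under $P$ the two sides have the same weak limit. Taking expectations of their arctangents shows that their difference tends to zero in probability. Thus, under $P$,
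$$TS_n=b_1S(f_0)^++o_p(1),\qquad\hat c_{1-\alpha}=b_1\sigma(f_0)\Phi^{-1}(1-\alpha)+o_p(1).$$
By contiguity, these relations hold under $P_n$. By Le Cam's third lemma, $S(f_0)/\sigma(f_0)\leadsto\mathcal N(\mu(v),1)$ under $P_n$. This gives (3.2).

For optimality we follow the standard argument for one-sided hypotheses (van der Vaart, 1998, Section 25.6). The point to check is that the comparison sequences satisfy all of (2.1). Let
$$E_r=\{w:|p_{k+1}(w)-p_k(w)|>r\text{ for all }k<K\}.$$
Consider bounded scores $u(w,z)=u_0(z)+u_1(w,z)$ such that $Pu_0=0$, $P_ku_1(\cdot,z_k)=0$ for each $k$, and $u_1$ vanishes outside $E_r$ for some $r>0$. By (a), $E_r$ increases to a set of full measure as $r\downarrow0$. Such scores are therefore dense among the centered functions in $L^2(P)$.

Let $Q_n$ have group shares $\pi_k\{1+u_0(z_k)/\sqrt n\}$ and conditional densities $p_k\{1+u_1(\cdot,z_k)/\sqrt n\}$. It is local to $P$ with score $u$. Since $p_k\le1$, for large $n$ the perturbation leaves the sign of every $p_{k+1}-p_k$ unchanged. Hence (2.1) continues to hold for $j\in\{1,J\}$, and the sets $B_{jk}$ do not change. The negative $\Delta_{jk}$ remain negative, and the binding one becomes a positive multiple of $P(\psi_{f_0}u)$. Thus $Q_n\in\mathcal P^\sharp$ for large $n$ whenever $P(\psi_{f_0}u)<0$.

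By local asymptotic normality and the Neyman–Pearson lemma, a test with asymptotic level $\alpha$ under $Q_n$ has limiting power at most
$$\Phi\big(\|v-u\|_{L^2(P)}-\Phi^{-1}(1-\alpha)\big)$$
under $P_n$. The function $v-\mu(v)\psi_{f_0}/\sigma(f_0)$ is orthogonal to $\psi_{f_0}$, so it is a limit of admissible scores with $P(\psi_{f_0}u)<0$. Along these, $\|v-u\|_{L^2(P)}\to\mu(v)$, which gives the bound (3.2). ∎
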